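# A Short Proof of the Dimension Formula for the Relaxed Team Orienteering Arc Routing Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Team Orienteering Arc Routing Problem (TOARP), $K$ vehicles service a set $A_R$ of required arcs, and a selection from a set $A'$ of optional arcs, in a directed graph $G=(V,A)$. Archetti, Speranza, Corberán, Sanchis and Plana studied the polyhedron obtained when the limit on route duration is dropped. They showed that, if $G$ is strongly connected, its dimension is $(|A|+|A'|-|V|+1)K+|A_R|(K-1)$.

In this paper we give a short, self-contained proof of this formula for every $K\ge1$, by placing the polyhedron between two Cartesian products of equal dimension. The same products yield their five facet theorems, under their connectivity hypotheses, when $K\ge2$ or $A_R=\emptyset$. In the remaining case two of those theorems need a further condition, which we determine. We also prove directly that their path-bridge inequalities are valid.

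**Keywords:** Team Orienteering Arc Routing Problem, Polyhedral combinatorics, Dimension, Facets, Circulations.

## 1 Introduction

The polyhedral study of a routing problem usually starts with the dimension of the convex hull of its solutions, since every facet proof depends on this number. A common way to obtain it is to list enough solutions and check that they are affinely independent. With several vehicles and several kinds of variables, the list becomes long and the check laborious.

Consider a carrier whose fleet must service some arcs of a network and may service others for a profit, with a limit on the duration of each route. This is the TOARP, introduced by Archetti et al. [3]. A matheuristic for it is given in [1] and a column generation approach in [11]. A single-vehicle version is treated in [2], and an undirected variant in [12].

The polyhedral results of [3] concern the relaxation without the duration limit. The basic one, on which all the facet results rest, is the dimension formula. Its proof, the only one we know of, takes a family of independent tours from the study of the Mixed General Routing polyhedron by Corberán, Romero and Sanchis [5]. These tours are arranged in a matrix with nine rows and nine columns of blocks, displayed for $K=3$ and $A_R\neq\emptyset$, which is stated to have full rank. The facet proofs use five more block matrices and several facet theorems of [5]. Our references to the statements and proofs of [3] are to the authors' version of September 26, 2012.

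In this paper we obtain the formula from one observation: if every vehicle traverses every arc, then the routes and the assignment of services can be chosen independently of one another. The resulting product of sets already has full dimension. No matrix and no result on another routing polyhedron are needed, and all values of $K$ are handled at once. The ingredients are standard. Generating directions by adding cycles to a tour is a familiar device in this area (see [5, 6]), and tours that traverse all the customers are already used in [3]. The simplification comes from taking the whole product instead of selecting independent points from it.

Section 2 recalls the formulation. Section 3 contains the proof of the dimension formula, followed by the facet results. Section 4 deals with the path-bridge inequalities, and Section 5 gives our conclusions.

## 2 The problem and its formulation

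Let $G=(V,A)$ be a directed graph with depot $1\in V$. Let $A_R$ and $A'$ be disjoint subsets of $A$, either of which may be empty, and put $D=A_R\cup A'$. For $S\subseteq V$, we write $A(S)$ for the arcs with both ends in $S$ and $G(S)$ for the subgraph $(S,A(S))$. The sets of arcs entering and leaving $S$ are $\delta^-(S)$ and $\delta^+(S)$, and $\delta(S)$ is their union. For a set of arcs $W$, $x(W)=\sum_{a\in W}x_a$.

The formulation of [3] has two kinds of variables for each vehicle $k=1,\dots,K$. The variable $x^k_a$ counts its traversals of $a\in A$, and $y^k_a$ indicates whether it services $a\in D$. Given profits $s_a$, times $t_a$ and a limit $T_{max}$, one maximizes $\sum_k\sum_{a\in A'}s_ay_a^k$ subject to the following constraints, for all $k$:

$$x^k(\delta^+(i))=x^k(\delta^-(i))\qquad \forall i\in V \tag{1}$$

$$x^k(\delta^-(S))\ge y^k_a\qquad \forall S\subseteq V\setminus\{1\},\ \forall a\in D\cap A(S) \tag{2}$$

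$$x^k_a\ge y^k_a\qquad \forall a\in D \tag{3}$$

$$y^1_a+\dots+y^K_a=1\qquad \forall a\in A_R \tag{4}$$

$$y^1_a+\dots+y^K_a\le1\qquad \forall a\in A' \tag{5}$$

$$\textstyle\sum_{a\in A}t_ax^k_a\le T_{max} \tag{6}$$

$$x^k_a\ge0\text{ and integer}\qquad \forall a\in A \tag{7}$$

$$y^k_a\in\{0,1\}\qquad \forall a\in D. \tag{8}$$

**Note 1** Suppose that $x^k\ge0$, and that $x^k\ge1$ on the arcs of a strongly connected subgraph containing the depot and all the arcs serviced by vehicle $k$. Then (2) and (3) hold for this vehicle. This is clear for (3). If $y^k_a=1$ in (2), the subgraph contains a path from the depot to $a$, and this path enters $S$.

## 3 The relaxed polyhedron

As in [3], a *solution* is a vector $(x^1,\dots,x^K,y)$ satisfying all the constraints except possibly (6), and $\mathcal P$ is the convex hull of the solutions. It is a polyhedron, because the convex hull of the integer points of a rational polyhedron is a polyhedron [9]. The dimension of a set means that of its affine hull. It is unchanged by taking convex hulls, and it is additive over Cartesian products of nonempty sets.

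A *circulation* is a vector of $\mathbb R^A$ satisfying (1). Let $C$ be the space of circulations, and let $X=X(G)$ be the set of integer circulations with all entries at least 1. Put $m=|A|-|V|+1$.

**Lemma 1** *If $G$ is strongly connected, then $\dim X=\dim C=m$.*

**Proof:** Fix a spanning tree, ignoring directions. Each of the $m$ arcs outside it closes a cycle with the tree, and one unit of flow around that cycle is a circulation $c_i$ with entries $0,\pm1$. The vectors $c_1,\dots,c_m$ are a basis of $C$: outside the tree they are the unit vectors, and a circulation supported on a tree is zero.

Choose a directed cycle through each arc and add their incidence vectors to obtain $z\in X$. Then $X$ contains the $m+1$ affinely independent points $2z,\,2z+c_1,\dots,2z+c_m$. ♦

Let $Y$ be the set of *assignments*, that is, of vectors $y$ satisfying (4), (5) and (8). These constraints treat each arc separately, so $Y=\prod_{a\in D}Y_a$. Here $Y_a$ consists of the $K$ unit vectors of $\mathbb R^K$, together with $0$ if $a\in A'$. Each $Y_a$ is affinely independent, and therefore

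$$\dim Y=K|A'|+(K-1)|A_R|.$$

**Theorem 1** ([3, Theorem 1]) *Let $G$ be strongly connected and $K\ge1$. Then*

$$\dim\mathcal P=(|A|+|A'|-|V|+1)K+|A_R|(K-1).$$

**Proof:** By Note 1, applied to $G$ itself, every point of $X^K\times Y$ is a solution. Hence

$$X^K\times Y\ \subseteq\ \mathcal P\ \subseteq\ C^K\times\operatorname{conv}Y.$$

By Lemma 1, both products have dimension $Km+\dim Y$, which is the stated number. ♦

For the rest of this section $G$ is strongly connected and $d=Km+\dim Y$. A valid inequality is facet-inducing if some solution satisfies it strictly and its *tight* solutions, those satisfying it with equality, have dimension at least $d-1$. The first condition holds for (2), (3) and $x^k_a\ge0$, as is seen by doubling the routes of a point of $X^K\times Y$. By symmetry, we take $k=1$ in the proofs.

**Theorem 2** ([3, Theorems 2 and 4]) *Let $e$ be an arc such that $G\setminus\{e\}$ is strongly connected. For every $k$, the inequality $x^k_e\ge0$ is facet-inducing if $e\notin D$, and $x^k_e\ge y^k_e$ is facet-inducing if $e\in D$.*

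**Proof:** Read $y^1_e$ as $0$ if $e\notin D$. Extend the vectors of $X(G\setminus\{e\})$ by a zero on $e$. By Lemma 1, the set $X(G\setminus\{e\})\times X^{K-1}\times Y$ has dimension $d-1$. Let $c$ be the incidence vector of a directed cycle through $e$. Replacing $x^1$ by $x^1+y^1_e\,c$, with all other variables unchanged, is an invertible linear map. By Note 1, it takes this set to solutions, and they satisfy $x^1_e=y^1_e$. ♦

**Theorem 3** (cf. [3, Theorems 3 and 5]) *Inequalities (5) are facet-inducing. So is $y^k_e\ge0$, for $e\in D$ and every $k$, provided that $e\in A'$ or $K\ge2$.*

**Proof:** Let $e$ be the arc in the inequality. The set $Y_e$ has at least two points, and the inequality is tight at all of them but one. The tight assignments thus form a product $Y'$ of dimension $\dim Y-1$. The solutions in $X^K\times Y'$ are tight and have dimension $d-1$, and the other points of $X^K\times Y$ are not tight. ♦

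**Note 2** Theorem 3 of [3] assumes that $G\setminus\{e\}$ is strongly connected, which is not needed. On the other hand, the case $K=1$, $e\in A_R$ must be excluded, since then $y^1_e=1$ in every solution.

For the connectivity inequalities we use a form of the rank-nullity theorem. If a linear map $\pi$ is constant on a nonempty subset $B_0$ of a set $B$, then

$$\dim B\ge\dim B_0+\dim\pi(B). \tag{9}$$

**Theorem 4** (cf. [3, Theorem 6]) *Let $S\subseteq V\setminus\{1\}$ and $a\in D\cap A(S)$, with $G(S)$ and $G(V\setminus S)$ strongly connected. If $K\ge2$, inequality (2) is facet-inducing for every $k$. If $K=1$, it is facet-inducing if and only if one of the following holds:*

*(i) no arc of $A_R$ has an end in $S$;*

*(ii) $a\in A_R$, and each arc of $A_R\cap\delta(S)$ is the only arc of $G$ crossing the cut in its direction.*

**Proof:** Let $R=A_R$ if $K=1$, and $R=\emptyset$ if $K\ge2$. We first assume that (i) or (ii) holds with $R$ in place of $A_R$. For $K\ge2$ this is automatic.

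Let $U=X(G(S))\times X(G(V\setminus S))$, extended by zeros on $\delta(S)$. By Lemma 1, $\dim U=m+1-|\delta(S)|$. For each $f\in\delta^-(S)$ and $g\in\delta^+(S)$, choose a directed cycle meeting $\delta(S)$ in exactly these two arcs, with incidence vector $c_{fg}$. Let $X_S$ be the union of the sets $U+c_{fg}$. The projection of $X_S$ onto the coordinates in $\delta(S)$ is a product of two sets of unit vectors, of dimension $|\delta(S)|-2$. So (9) gives $\dim X_S\ge m-1$.

Every vector of $X_S$ enters $S$ exactly once. Its support is strongly connected, spans $V$, and contains $R\cup\{a\}$. Fix an assignment $\bar y$ in which vehicle 1 services exactly $R\cup\{a\}$. Then $X_S\times X^{K-1}\times\{\bar y\}$ consists of tight solutions and has dimension at least $Km-1$.

Next, every assignment $y$ that differs from $\bar y$ on a single arc $e$ extends to a tight solution. Take $x^2,\dots,x^K\in X$, and choose $x^1$ as follows, using Note 1.

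- If $e\ne a$, take $x^1\in X_S$ with $x^1_e\ge1$. Both sides of (2) equal 1.
- If $e=a$, then $y^1_a=0$, so $a\notin R$ and (i) holds. Vehicle 1 services only $R\subseteq A(V\setminus S)$. Take $x^1\in U$. Both sides of (2) equal 0.

Since $Y$ is a product, these assignments and $\bar y$ have the same affine hull as $Y$. By (9), applied to the projection onto $y$, the tight solutions have dimension at least $Km-1+\dim Y=d-1$.

Conversely, let $K=1$ and suppose that (i) and (ii) both fail. Every solution then enters $S$, so every tight solution has $x^1(\delta^-(S))=x^1(\delta^+(S))=y^1_a=1$. If $a\in A'$, consider the equations $x^1(\delta^-(S))=1$ and $y^1_a=1$. If $a\in A_R$, some required arc $f$ and another arc $f'$ cross the cut in the same direction, and tight solutions satisfy $x^1_f=1$ and $x^1_{f'}=0$. In either case the two equations are independent on $C\times\operatorname{aff}Y$, as the cycles chosen above show. Hence the face has dimension at most $d-2$. ♦

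**Note 3** Theorem 6 of [3] is stated without a restriction on $K$. It fails, for example, for $K=1$ on the complete digraph with $V=\{1,2,3\}$, when $A_R=\{(3,2)\}$, $A'=\{(1,2),(2,3)\}$, $S=\{2,3\}$ and $a=(2,3)$.

## 4 Path-bridge inequalities

Path-bridge (PB) inequalities are due to Letchford [8] and generalize the path inequalities of Cornuéjols, Fonlupt and Naddef [6]. Their TOARP version is justified in [3] from the single-vehicle version of [5]. The cases with at most one unserviced arc are examined there, and the others are said to be similar.

We give a direct proof covering all cases. It uses the known description of path inequalities by nested handles and teeth (see Fleischmann [7] and Naddef and Pochet [10]). The parity step is the one behind the cocircuit inequalities of Barahona and Grötschel [4].

Partition $V$ into sets $M_A$, $M_Z$ and $M^s_q$, where $s=1,\dots,P$, $q=1,\dots,n_s$, $P\ge1$ and $n_s\ge2$. Put $W_s=\bigcup_qM^s_q$ and $h_s=1/(n_s-1)$. Let $F\subseteq D$ be a set of arcs between $M_A$ and $M_Z$, in either direction, with $P+|F|\ge3$ odd. Let $H_s$ consist of one arc of $D\cap A(M^s_q)$ for each $q$ such that $1\notin M^s_q$. Set $\varepsilon_s=1$ if $1\in W_s$, and $\varepsilon_s=0$ otherwise.

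Define $p:V\to[0,1]$ to be $0$ on $M_A$, $1$ on $M_Z$, and $(q-1)h_s$ on $M^s_q$. The coefficients of [3] can then be written as

$$b_{ij}=|p(i)-p(j)|+\sum_{s:\ (i,j)\in\delta(W_s)}h_s. \tag{10}$$

For $\Omega\subseteq\{1,\dots,K\}$, put $x^\Omega=\sum_{k\in\Omega}x^k$ and $y^\Omega=\sum_{k\in\Omega}y^k$. The PB inequality is

$$b\cdot x^\Omega\ \ge\ 2y^\Omega(F)-|F|+2\sum_{s=1}^Ph_s\big(y^\Omega(H_s)+\varepsilon_s\big)-P+1. \tag{11}$$

This covers inequalities (11)–(14) of [3] and, for $P=1$, the K-C inequalities given there.

**Theorem 5** ([3, Theorem 7]) *Inequalities (11) are valid for $\mathcal P$.*

**Proof:** Take a solution. The vector $y^\Omega$ is binary, and $x^\Omega$ is a nonnegative integer circulation. By (2) and (3), the component of its support containing the depot includes every arc with $y^\Omega_a=1$. Let $T$ be an Euler tour of this component, with multiplicities, possibly reduced to the depot. Let $w\le x^\Omega$ count its traversals, and let $v_s$ be the number of sets $M^s_q$ that it visits. Since $b\ge0$ and $v_s\ge y^\Omega(H_s)+\varepsilon_s$, it suffices to show that

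$$b\cdot w\ \ge\ 2y^\Omega(F)-|F|+2\sum_sh_sv_s-P+1. \tag{12}$$

Suppose first that $T$ stays inside one set $W_t$. As $T$ is closed, $b\cdot w\ge2h_t(v_t-1)\ge2h_tv_t-2$. The right-hand side of (12) is $2h_tv_t+1-P-|F|\le2h_tv_t-2$, so (12) holds.

Now suppose that $T$ lies inside no $W_s$. For $1\le q<n_s$, call the interval $((q-1)h_s,\,qh_s)$ a *gap* of $W_s$ if $T$ uses no arc between $M^s_1\cup\dots\cup M^s_q$ and the rest of $W_s$. Let $\gamma_s$ be the number of gaps. They split $W_s$ into $\gamma_s+1$ blocks, of which at most $n_s-v_s$ are unvisited. The tour enters and leaves each visited block through $\delta(W_s)$, so $w(\delta(W_s))\ge2(\gamma_s+1-n_s+v_s)$. That is,

$$h_s\,w(\delta(W_s))\ \ge\ 2h_s\gamma_s+2h_sv_s-2. \tag{13}$$

For $\theta\in(0,1)$ not a multiple of any $h_s$, let $L_\theta=\{i:p(i)<\theta\}$. Let $\mu(\theta)$ be $|F|-y^\Omega(F)$ plus the number of sets $W_s$ with a gap containing $\theta$. The tour crosses $\delta(L_\theta)$ on each serviced arc of $F$, and inside each $W_s$ with no gap containing $\theta$. Hence $w(\delta(L_\theta))\ge P+|F|-\mu(\theta)$, and so

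$$w(\delta(L_\theta))\ \ge\ P+|F|+1-2\mu(\theta).$$

This last step is immediate if $\mu(\theta)\ge1$. If $\mu(\theta)=0$, it holds because $w(\delta(L_\theta))$ is even and $P+|F|$ is odd. Integrating over $\theta\in(0,1)$ gives

$$\sum_{(i,j)\in A}|p(i)-p(j)|\,w_{ij}\ \ge\ P+1+2y^\Omega(F)-|F|-2\sum_sh_s\gamma_s.$$

Adding (13) for all $s$ cancels the terms in $\gamma_s$ and, by (10), gives (12). ♦

## 5 Conclusions

On a strongly connected graph, the relaxed TOARP polyhedron lies between two products of circulations and assignments that have the same dimension. This proves the dimension formula of [3] for any number of vehicles. Variations on the inner product give the facet theorems, with the corrections for $K=1$ stated in Theorems 3 and 4, and a parity argument gives the validity of the PB inequalities.

The dimension and facet proofs rely on routes being allowed to be arbitrarily long. As in [3], they make no claim about the dimension or the facets of the polyhedron with constraints (6) included.

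## References

[1] C. Archetti, Á. Corberán, I. Plana, J.M. Sanchis and M.G. Speranza (2015), A Matheuristic for the Team Orienteering Arc Routing Problem. *European Journal of Operational Research* 245, 392-401.

[2] C. Archetti, Á. Corberán, I. Plana, J.M. Sanchis and M.G. Speranza (2016), A Branch-and-Cut Algorithm for the Orienteering Arc Routing Problem. *Computers & Operations Research* 66, 95-104.

[3] C. Archetti, M.G. Speranza, Á. Corberán, J.M. Sanchis and I. Plana (2014), The Team Orienteering Arc Routing Problem. *Transportation Science* 48, 442-457. Authors' version: http://hdl.handle.net/10251/61010.

[4] F. Barahona and M. Grötschel (1986), On the Cycle Polytope of a Binary Matroid. *Journal of Combinatorial Theory, Series B* 40, 40-62.

[5] Á. Corberán, A. Romero and J.M. Sanchis (2003), The Mixed General Routing Polyhedron. *Mathematical Programming* 96, 103-137.

[6] G. Cornuéjols, J. Fonlupt and D. Naddef (1985), The Traveling Salesman Problem on a Graph and Some Related Integer Polyhedra. *Mathematical Programming* 33, 1-27.

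[7] B. Fleischmann (1988), A New Class of Cutting Planes for the Symmetric Travelling Salesman Problem. *Mathematical Programming* 40, 225-246.

[8] A.N. Letchford (1997), New Inequalities for the General Routing Problem. *European Journal of Operational Research* 96, 317-322.

[9] R.R. Meyer (1974), On the Existence of Optimal Solutions to Integer and Mixed-Integer Programming Problems. *Mathematical Programming* 7, 223-235.

[10] D. Naddef and Y. Pochet (2001), The Symmetric Traveling Salesman Polytope Revisited. *Mathematics of Operations Research* 26, 700-722.

[11] J. Riera-Ledesma and J.J. Salazar-González (2017), Solving the Team Orienteering Arc Routing Problem with a Column Generation Approach. *European Journal of Operational Research* 262, 14-27.

[12] W. Yan, E. Fernández and I. Ljubić (2026), The Undirected Team Orienteering Arc Routing Problem: Formulations, Valid Inequalities, and Exact Algorithms. *Transportation Science*, DOI: 10.1287/trsc.2025.0155.
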